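# Near-Tight Sample Complexity for Convex Composition Optimization with Outer Smoothness Only on the Hull of the Inner Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods solve convex composition problems with $m$ inner and $n$ outer functions using $O((m+n)\log(1/\epsilon))+\mathrm{poly}(1/\epsilon)$ samples. They evaluate outer gradients at points that can lie outside the convex hull of the inner values. We show that this is essential. Suppose that the outer smoothness bound holds only on that hull, which is not given to the algorithm. Then, in high dimension and with no variance bound on the inner values, every randomized algorithm needs $\Omega(m\epsilon^{-2/7}+m^{3/4}\epsilon^{-1/2})$ samples. The same holds for globally smooth outer functions if the algorithm keeps its outer queries in the hull. For $n\le m$, we match the bound up to logarithmic factors with an algorithm that never leaves the hull. Both results extend to thin neighborhoods of the hull.

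## I. Introduction

This paper concerns the problem
$$
\min_{x\in X}\ \Phi(x)=F(x)+r(x),\qquad F=f\circ g,\quad f=\frac1n\sum_{i=1}^n f_i,\quad g=\frac1m\sum_{j=1}^m g_j. \tag{1}
$$
Here $X\subset\mathbb R^d$, $r$ and $F$ are convex, while $f_i:\mathbb R^k\to\mathbb R$ and $g_j:X\to\mathbb R^k$ need not be.

Lin, Fan, Wang and Jordan [7] solve (1) with $O((m+n)\log(1/\epsilon)+\epsilon^{-3})$ samples. Xu and Xu [17] lower the second term to $\epsilon^{-5/2}$. Both bounds amount to logarithmically many passes over a large dataset, and both papers leave lower bounds open.

In [7], smoothness of the $f_i$ is imposed on a bounded set, and boundedness is the reason given for regarding it as mild. The choice of that set matters, because outer functions such as logarithms and ratios are well behaved only on part of the space. The natural choice is
$$
Y=\operatorname{conv}\{g_j(x): j\in[m],\ x\in X\}.
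$$
This set contains every value of $g$ and every mini-batch mean. It also contains every running average of inner values sampled in $X$, the kind of estimate used in [14], [15].

The analysis in [7], however, applies smoothness at the point $g(\tilde x)+\frac1{|\mathcal A|}\sum_{j\in\mathcal A}(g_j(x)-g_j(\tilde x))$. This combination has negative weights and can leave $Y$. That raises a question:

> *Can the number of passes stay logarithmic when the outer functions are smooth only on the hull of the inner values?*

We prove that it cannot. For $m\ge\max\{n,\epsilon^{-6/7}\}$, the optimal dimension-free number of passes is $\epsilon^{-2/7}$, up to logarithmic factors. We also quantify how this number falls when smoothness extends a distance $\mu$ beyond $Y$. The theorem of [7] is not contradicted if its constants are read as global. Our result shows that no algorithm extends it to constants that hold only on $Y$.

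**Table I.** Sample complexity for problem (1), with $N\asymp m+n$.

| | Samples | Outer queries stay in $Y$? |
|---|---|---|
| Accelerated gradient [9] | $O(N\epsilon^{-1/2})$ | Yes |
| Lin et al. [7] | $O(N\log(1/\epsilon)+\epsilon^{-3})$ | No |
| Xu and Xu [17] | $O(N\log(1/\epsilon)+\epsilon^{-5/2})$ | No |
| **Algorithm 1**, $\mu=0$ | $\tilde O(N\epsilon^{-2/7}+N^{3/4}\epsilon^{-1/2})$ | Yes |
| **Lower bound**, $\mu=0$ | $\Omega(m\epsilon^{-2/7}+m^{3/4}\epsilon^{-1/2})$ | Unrestricted |

The closest lower bounds concern ordinary finite sums. Woodworth and Srebro [16] prove $\Omega(m+\sqrt{m/\epsilon})$ for convex terms, and we use their technique of a chain with flat regions along random directions. Zhou and Gu [20] prove $\Omega(m+m^{3/4}\epsilon^{-1/2})$ for linear-span methods on convex sums under average smoothness. Peng, Tang and Jia [11] treat individually smooth nonconvex and Polyak–Łojasiewicz sums. In these bounds, the number of passes at fixed accuracy becomes at most logarithmic as $m$ grows. In ours it does not. Zhang and Lan [19] obtain $O(\epsilon^{-2})$ for compositions under different assumptions, namely layerwise convexity and bounded variance.

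The exponent $2/7$ is familiar from second-order convex optimization [8], [2]. Here it arises with first-order oracles and no assumption on Hessians.

Section II fixes the model and Section III gives the algorithm. Section IV states the bounds, and Section V constructs the hard example. Proofs are in the Appendix.

## II. Preliminaries

**Notation.** Vectors carry the Euclidean norm and Jacobians the spectral norm. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log((m+n)/\epsilon)$. We write $x^*$ for a minimizer of (1) and $\Phi^*=\Phi(x^*)$. For $\mu\in[0,\infty]$, let
$$Y_\mu=\{y:\operatorname{dist}(y,Y)\le\mu\}.$$

We normalize all regularity constants to one.

**Assumption 1.** The set $X$ is compact and convex, with diameter at most $1$. The function $F$ is convex on $X$. The function $r$ is proper, closed, convex and finite somewhere on $X$.

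**Assumption 2 (margin $\mu$).** All $f_i$ and $g_j$ are continuously differentiable. For $x,x'\in X$ and $y,y'\in Y_\mu$,
$$
\|\partial g_j(x)\|\le1,\qquad \|\partial g_j(x)-\partial g_j(x')\|\le\|x-x'\|,
$$
$$
\|\nabla f_i(y)\|\le1,\qquad \|\nabla f_i(y)-\nabla f_i(y')\|\le\|y-y'\|.
$$

An *instance with margin $\mu$* satisfies both assumptions. For every margin, $\|\nabla F\|\le1$ and $\nabla F$ is $2$-Lipschitz on $X$. As in [7], nothing is assumed about the size of $g_j(x)-g(x)$.

**Definition 1.** An *inner query* $(j,x)\in[m]\times X$ returns $g_j(x)$ and $\partial g_j(x)$. An *outer query* $(i,y)\in[n]\times\mathbb R^k$ returns $f_i(y)$ and $\nabla f_i(y)$. An algorithm knows $X,r,m,n,\epsilon,\mu$, makes adaptive randomized queries, and outputs $\hat x\in X$.

The goal is $\mathbb E\Phi(\hat x)-\Phi^*\le\epsilon$. Each query counts as one sample, and other computation is free. Sample budgets must hold on every run and may not depend on $d$ or $k$.

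## III. Algorithm

Let $N=m\lceil(m+n)/m\rceil$. List each $g_j$ exactly $N/m$ times, which changes neither $g$ nor $Y$.

**Tracking a path.** The algorithm estimates $\nabla F$ along a slowly moving path $x_0,x_1,\dots$, in *epochs* of at most $N$ steps. An epoch begins with a full pass, which gives $y_0=g(x_0)$, $\partial g(x_0)$ and $v_0=\nabla F(x_0)$. Once $x_{t+1}$ is chosen, we draw $J\in[N]$ uniformly and update the inner estimate in one of two ways.

*Option A.* Keep points $p_1,\dots,p_N$, all equal to $x_0$ at the start of the epoch. Set
$$
q_t=x_t+N(x_{t+1}-x_t),\qquad y_{t+1}=y_t+\frac{g_J(q_t)-g_J(p_J)}N,\qquad p_J\leftarrow q_t. \tag{2}
$$
Our paths will have $q_t\in X$, so that $y_t=\frac1N\sum_jg_j(p_j)\in Y$.

*Option B.* Set
$$
y_{t+1}=y_t+g_J(x_{t+1})-g_J(x_t)-(\partial g_J(x_0)-\partial g(x_0))(x_{t+1}-x_t). \tag{3}
$$

In either case, we then draw fresh independent uniform indices $I\in[n]$ and $J'\in[N]$ and set
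$$
v_{t+1}=v_t+\partial g_{J'}(x_{t+1})^\top\nabla f_I(y_{t+1})-\partial g_{J'}(x_t)^\top\nabla f_I(y_t). \tag{4}
$$

**Choosing the path.** Let $\Lambda=\lceil C_0\log(N/\epsilon)\rceil$ for a large absolute constant $C_0$. Put $\kappa=2^{-11}$, $c_0=10^{-4}$ and
$$
\alpha=c_0\min\Big\{1,\ \epsilon^{1/2}(N/\Lambda)^{1/4},\ \max\big\{\epsilon^{2/7},\ \mu^{1/3}(N/\Lambda)^{1/6}\big\}\Big\}. \tag{5}
$$
Use Option A if the inner maximum equals $\epsilon^{2/7}$, and Option B otherwise. Let $A_s=(1-\alpha)^{-s}$. Let $S$ be the least integer with $A_S\ge6/\epsilon$, and put $\rho=S^{-1/2}$.

Stage $s$ starts from two points $x^s,z^s\in X$. Within it, write
$$
a=\alpha A_{s+1},\qquad x(z)=(1-\alpha)x^s+\alpha z,\qquad h(z)=a\,r(z)+\tfrac12\|z-z^s\|^2,
$$
$$
G(z)=\max_{u\in X}\big\{a\langle\nabla F(x(z)),z-u\rangle+h(z)-h(u)\big\}. \tag{6}
$$
One full pass computes $G(z)$ and its maximizer.

**Algorithm 1.**

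1. Choose $x^0=z^0\in\arg\min_X r$.
2. For $s=0,\dots,S-1$, run the following *trial* for $R=\rho,2\rho,4\rho,\dots$ until a point is accepted.
   - Set $X_R=\{u\in X:\|u-z^s\|\le R\}$, $\gamma=\rho/(RN)$ and $\zeta_0=z^s$.
   - For $t=0,1,\dots$, obtain $v_t$ by tracking $x_t=x(\zeta_t)$. Start a new epoch at $t=0$ and after every $N$ steps. Compute
   $$w_t=\arg\min_{u\in X_R}\{a\langle v_t,u\rangle+h(u)\},\qquad \hat G_t=a\langle v_t,\zeta_t-w_t\rangle+h(\zeta_t)-h(w_t).$$
   If $\hat G_t\le14\kappa\rho R$, stop with $\zeta=\zeta_t$. Otherwise set $\zeta_{t+1}=\zeta_t+\gamma(w_t-\zeta_t)$.
   - Accept $\zeta$ if $G(\zeta)\le\rho^2+\frac14\|\zeta-z^s\|^2$. In that case set $x^{s+1}=x(\zeta)$, and let $z^{s+1}$ be the maximizer in (6) at $z=\zeta$.
3. Output $x^S$. If the run would exceed $200\Lambda S$ epochs, abort and output $x^0$.

The ingredients have known sources. Update (2) combines the table of SAG [13] with the extrapolation of [14], [15]. Update (4) is the SARAH recursion [10], and the Jacobian correction in (3) follows [18]. The stages form an inexact accelerated proximal method [8] in contracting form [4], with conditional gradient steps inside, as in [6]. Fixing the proximal parameters in advance and amortizing the inner work is an idea of Kovalev and Gasnikov [5].

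## IV. Sample Complexity

We read $\mu^{-1/3}$ as $\infty$ when $\mu=0$.

**Theorem 1 (lower bound).** There is an absolute constant $c>0$ with the following property. Let $m,n\ge1$, $0<\epsilon\le c$ and $0\le\mu\le c/\sqrt m$. Suppose an algorithm makes at most $Q$ queries, of which fewer than
$$
c\,\min\big\{m\epsilon^{-2/7}+m^{3/4}\epsilon^{-1/2},\ \ m^{5/6}\mu^{-1/3}\big\}
$$
are inner queries.

(i) There is an instance with margin $\mu$ on which $\mathbb E\Phi(\hat x)-\Phi^*>\epsilon$. It has $r=0$, and $d,k$ are polynomial in $Q,m,1/\epsilon$. Its outer functions are $C^\infty$ and $1$-Lipschitz on all of $\mathbb R^k$.

(ii) If the algorithm makes outer queries only in $Y_\mu$, there is such an instance with margin $\infty$.

**Theorem 2 (upper bound).** Let $0<\epsilon\le1$ and $\mu\in[0,\infty]$. On every instance with margin $\mu$, Algorithm 1 achieves $\mathbb E\Phi(\hat x)-\Phi^*\le\epsilon$ using
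$$
\tilde O\Big(N+N^{3/4}\epsilon^{-1/2}+\min\big\{N\epsilon^{-2/7},\ N^{5/6}\mu^{-1/3}\big\}\Big)
$$
samples. For $\mu=0$, all its outer queries lie in $Y$.

**Corollary 3.** Let $n\le m$, $\epsilon\le c$ and $0\le\mu\le\min\{c\,m^{-1/2},\,m^{1/4}\epsilon^{3/2}\}$. The optimal sample complexity with margin $\mu$ is
$$
\tilde\Theta\Big(m^{3/4}\epsilon^{-1/2}+\min\big\{m\epsilon^{-2/7},\ m^{5/6}\mu^{-1/3}\big\}\Big).
$$

Indeed, the condition on $\mu$ gives $m^{5/6}\mu^{-1/3}\ge\max\{m,\,m^{3/4}\epsilon^{-1/2}\}$, so the two theorems agree.

**Remark 4.** Consider a guarantee of the form $Cm\log(1/\epsilon)+T(\epsilon,\mu)$, valid for $n=1$ and all $m$, and let $\epsilon$ be small. For $\mu=0$, Theorem 1 rules out every finite $T$.

For positive margins, put $W=(2C/c)\log(1/\epsilon)$ and suppose $\mu\le W^{-3}$. Taking $m=\lfloor\mu^{-2}W^{-6}\rfloor$ forces $T$ to be at least of order $\mu^{-2}/\log^5(1/\epsilon)$. Conversely, Young's inequality turns Theorem 2 into $\tilde O(N+\epsilon^{-2}+\mu^{-2})$.

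**Remark 5.** For $\mu=0$ and $m\le\epsilon^{-10/7}$, the hard example has $\|g_j(x)\|=O(1)$. For larger $m$, its inner values are more widely spread, as the assumptions allow. The lower bound also relies on $Y$ being unknown, since an algorithm that was given $Y$ could project onto it.

**Remark 6.** For $\mu=\infty$, Theorem 2 gives the rate known for convex sums of nonconvex functions [1], and we do not claim that case as a contribution. The power $\mu^{-1/3}$ reflects the exponent $2/3$ of ball acceleration [3], applied at the radius $(\mu\sqrt N)^{1/2}$ within which (3) stays in the margin.

## V. A Hard Example

The example is a chain of $K$ hidden directions. Finding the next direction requires a move of length $\delta\asymp K^{-3/2}$ along the current one.

Suppose only half of the inner maps have been evaluated after such a move. A point of $Y$ that weights all maps equally and reflects the move must then mix old and new locations. This mixture has variance of order $\delta^2$, and a smooth outer function can use that discrepancy to hide a slope of order $\delta^2$. The chain therefore hides a total decrease of order $K\delta^3\asymp K^{-7/2}$. Secret keys prevent the algorithm from fabricating a better point of $Y$.

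Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Fix a convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,1]$ and $\varphi'=1$ on $[2,\infty)$. For $K\ge2$, set
$$
\delta=\frac{K^{-3/2}}6,\qquad \eta=\frac{\delta^2+\delta/\sqrt m}{3000},\qquad \tau=\frac{\delta^2}{12000\,m},\qquad \sigma=300\,\eta\sqrt m .
$$
Then $\tau\le\eta/4$ and $\eta\le\delta/1000$. The function $\psi(t)=\frac{\delta^2}{16}\varphi(16t/\delta)$ vanishes for $t\le\delta/16$ and satisfies
$$
0\le\psi'\le\delta,\qquad |\psi''|=O(1),\qquad t\le\delta/8+\psi(t)/\delta. \tag{7}
$$

**Inner maps.** Let $X$ be the ball of radius $1/2$ about the origin in $(\mathbb R^{d_0})^K$, with points $x=(x_1,\dots,x_K)$. Take unit vectors $u_i$ (*directions*) and $\nu_{ij}$ (*keys*) in $\mathbb R^{d_0}$, for $i\in[K]$ and $j\in[m]$. Put $t_i=\langle u_i,x_i\rangle$ and $t_0=3K\delta$.

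The vector $g_j(x)$ has $K$ blocks, of which the $i$th is
$$
\big(x_i,\ \ \|x_i\|^2,\ \ x_ie_j^\top,\ \ \sigma e_j,\ \ \psi(t_i)\nu_{ij}e_j^\top\big). \tag{8}
$$
Here $e_j$ is the $j$th basis vector of $\mathbb R^m$. Matrices inside a block are treated as vectors, with the Frobenius norm.

**Outer function.** Write the $i$th block of a general $y\in\mathbb R^k$ as $(x_i,q_i,P_i,w_i,V_i)$, and again put $t_i=\langle u_i,x_i\rangle$. Define
$$
Z_i=\Big(q_i-\|x_i\|^2,\ \ P_i-\tfrac1m x_i\mathbf 1^\top,\ \ w_i-\tfrac\sigma m\mathbf 1\Big),\qquad
M_i=\frac1m\sum_{j=1}^m\chi\Big(\frac{\langle\nu_{ij},V_ie_j\rangle}\tau\Big).
$$
The vector $Z_i$ vanishes at exact values of $g$. The number $M_i$ is a smoothed fraction of missing keys.

Set $T_1=\hat T_1=t_1$. For $1\le i<K$, set
$$
T_{i+1}=t_{i+1}\Big[1-\chi(t_{i+1}/\eta)\big(1-\chi(\|Z_i\|/\eta)\big)\Big],
$$
$$
\hat T_{i+1}=T_{i+1}\Big[1-\chi(t_{i+1}/\tau)\big(1-\chi(4M_i)\big)\Big].
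$$
With $V=(V_1,\dots,V_K)$, define
$$
f(y)=\chi(\|(x,V)\|)\sum_{i=1}^K\eta\delta\,\varphi\Big(\frac{t_{i-1}-\hat T_i}\delta\Big). \tag{9}
$$
We call the $i$th summand *link $i$*. Let $\bar f$ be given by the same formula with $T_i$ in place of $\hat T_i$. After rescaling, all outer functions equal $f$ in Theorem 1(i) and $\bar f$ in Theorem 1(ii).

## VI. Conclusions

A logarithmic number of passes in convex composition optimization depends on smoothness beyond the hull of the inner values. Without it, the optimal number of passes over a large inner sum is $\tilde\Theta(\epsilon^{-2/7})$. Our bounds leave logarithmic gaps. We have not proved that they match when $n\gg m$, or for margins larger than those in Corollary 3.

## Appendix

### A. The lower bound

**Lemma 7.** The maps $g_j$ have first and second derivatives of norm $O(1)$ on $X$. The same holds for $\bar f$ on $\mathbb R^k$. The function $f$ is $C^\infty$, and $\|\nabla f\|=O(1)$ on $\mathbb R^k$.

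*Proof.* Block $i$ of $g_j$ depends only on $x_i$, so the first claim follows from (7) and (8).

Both outer functions vanish where $\|(x,V)\|\ge2$, so assume $\|x\|\le2$. There $Z_i$ has first and second derivatives of norm $O(1)$. We can write
$$
T_{i+1}=t_{i+1}-\eta\,H(t_{i+1}/\eta,\,Z_i/\eta),\qquad H(t,z)=t\chi(t)(1-\chi(\|z\|)).
$$
The function $H$ is smooth, and its first two derivatives are bounded independently of the dimension. Hence $\|\nabla T_i\|=O(1)$ and $\|\nabla^2T_i\|=O(1/\eta)$. Each link of $\bar f$ therefore has gradient $O(\eta)$ and Hessian $O(\eta/\delta+1)=O(1)$.

Link $i$ involves only blocks $i-1$ and $i$. Splitting the links by parity shows that their sum has gradient $O(\eta\sqrt K)=O(1)$ and Hessian $O(1)$. Its value is at most $\eta\sum_i(|t_{i-1}|+|t_i|)=O(1)$. Multiplication by the cutoff preserves these bounds.

The extra factor in $\hat T_{i+1}$ has gradient $O(1/\tau)$. That gradient vanishes unless $|t_{i+1}|\le2\tau$, and in that case $|T_{i+1}|\le2\tau$. So $\|\nabla\hat T_{i+1}\|=O(1)$, and the same argument bounds $\nabla f$. ∎

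**Lemma 8.** If $\mu\le10^{-5}\delta^2/\sqrt m$, then $f=\bar f$ on an open set containing $Y_\mu$.

*Proof.* Fix $y\in Y_\mu$ and $1\le i<K$. The two versions of link $i+1$ agree near $y$ in each of the following cases.

- If $|t_{i+1}|>2\tau$, then $\hat T_{i+1}=T_{i+1}$ nearby.
- If $|t_{i+1}|\le2\tau$ and $t_i<3\delta/4$, both versions vanish nearby.
- If $|t_{i+1}|\le2\tau$ and $\|Z_i\|>2\eta$, then $T_{i+1}=\hat T_{i+1}=0$ nearby.

It remains to treat the case $t_i\ge3\delta/4$ and $\|Z_i\|\le2\eta$. Let
$$
\mathcal J=\{j:\langle\nu_{ij},V_ie_j\rangle\le2\tau\},\qquad p=|\mathcal J|/m.
$$
If $p<1/4$, then $M_i<1/4$ near $y$, so $\hat T_{i+1}=T_{i+1}$ there. We show that $p\ge1/4$ is impossible.

Choose $y^\circ\in Y$ with $\|y-y^\circ\|\le\mu$, and mark its coordinates by $\circ$. The map $Z_i$ is $4$-Lipschitz where $\|x\|\le1$. Therefore
$$t_i^\circ\ge\delta/2,\qquad \|Z_i^\circ\|\le3\eta.$$

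Write $y^\circ=\mathbb E\,g_J(\xi)$ for a finitely supported random pair $(J,\xi)\in[m]\times X$. Put $\theta=\langle u_i,\xi_i\rangle$, so that $\mathbb E\theta=t_i^\circ$, and put $p'=\Pr(J\in\mathcal J)$.

The last part of $Z_i^\circ$ gives $|p'-p|\le3\eta\sqrt m/\sigma=1/100$. The key coordinates give
$$
\mathbb E[\psi(\theta)\mathbf 1_{J\in\mathcal J}]=\sum_{j\in\mathcal J}\langle\nu_{ij},V_i^\circ e_j\rangle\le2\tau m+\mu\sqrt m\le\frac{\delta^2}{1000}.
$$
By (7), it follows that $\mathbb E[\theta\mathbf 1_{J\in\mathcal J}]\le p'\delta/8+\delta/1000$. If $p\ge1/4$, we obtain
$$
p't_i^\circ-\mathbb E[\theta\mathbf 1_{J\in\mathcal J}]\ge\frac\delta{20},\qquad
p\,t_i^\circ-\mathbb E[\theta\mathbf 1_{J\in\mathcal J}]\ge\frac\delta{20}.
$$

The first left side equals $\mathbb E[(\mathbb E\theta-\theta)\mathbf 1_{J\in\mathcal J}]$. By Cauchy–Schwarz,
$$q_i^\circ-\|x_i^\circ\|^2=\mathbb E\|\xi_i-\mathbb E\xi_i\|^2\ge\operatorname{Var}\theta\ge\delta^2/400.$$

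The second left side equals $-\sum_{j\in\mathcal J}\langle u_i,(P_i^\circ-x_i^\circ\mathbf 1^\top/m)e_j\rangle$. Hence
$$\|P_i^\circ-x_i^\circ\mathbf 1^\top/m\|\ge\delta/(20\sqrt m).$$

Together these give $\|Z_i^\circ\|\ge(\delta^2+\delta/\sqrt m)/800>3\eta$, a contradiction. ∎

At $y=g(x)$, the cutoff in (9) equals $1$ and every $Z_i$ vanishes. By Lemma 8, both outer functions produce the convex objective
$$
F(x)=\eta\delta\sum_{i=1}^K\varphi\Big(\frac{t_{i-1}-t_i}\delta\Big).
$$
Its minimum is $0$. It is attained at $x_i=t_0u_i$, a point of norm $1/2$. If $|t_K|<\tau$, the arguments of $\varphi$ average at least $2$, and Jensen's inequality gives
$$
F(x)\ge\eta\delta K\varphi(2)=\Omega\big(K^{-7/2}+K^{-2}m^{-1/2}\big). \tag{10}
$$

**Lemma 9.** Let $d_0=\lceil8(Q+1)(K+m)/\tau^2\rceil$. Draw all directions and keys independently and uniformly from the unit sphere. Suppose an algorithm makes at most $Q$ queries to (8) and (9), of which fewer than $(K-1)m/2$ are inner. Then its output has $|t_K|<\tau$ with probability at least $1/2$.

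*Proof.* Fix the algorithm's random seed. Divide the run into phases $1,2,\dots$, each ending just after its $(\lfloor m/2\rfloor+1)$th inner query. The budget ensures that phase $K$ never begins.

We define a simulated run. At the start of phase $i$, expose $u_1,\dots,u_i$ and all keys $\nu_{lj}$ with $l<i$. During that phase, answer as follows.

- For an inner query $(j,x)$, expose $\nu_{ij}$. Answer using (8), with the key coordinates of all blocks $l>i$ replaced by zero.
- For an outer query, answer using (9), with link $i+1$ replaced by $\eta\delta\varphi(t_i/\delta)$ and all later links deleted.

These answers depend only on exposed vectors. Given everything exposed so far, the other vectors remain independent and uniform.

An outer query with $\|(x,V)\|\ge2$ receives zero value and gradient in both the real and the simulated run, so we disregard it. Call any other query, or the output, *bad* if one of the following holds:

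- $|t_l|\ge\tau$ for an unexposed direction $u_l$;
- it is an outer query in phase $i$, and $|\langle\nu_{ij},V_ie_j\rangle|\ge\tau$ for an unexposed key $\nu_{ij}$.

Each of these inner products has conditional second moment at most $4/d_0$. By Markov's inequality and a union bound, the simulated run contains a bad point with probability at most $1/2$.

At a query that is not bad, the real and simulated answers coincide. For an inner query, this holds because $\psi$ vanishes on $(-\tau,\tau)$. At an outer query in phase $i$, at least $m/2$ keys of block $i$ are unexposed. So $M_i\ge1/2$ and $\hat T_{i+1}=0$ on a neighborhood of the query. All later links vanish on a neighborhood as well, since their arguments are below $2\tau/\delta<1$.

By induction, the two runs coincide whenever the simulated one has no bad point. The direction $u_K$ is never exposed, so the output then has $|t_K|<\tau$. ∎

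**Proof of Theorem 1.** Let $C\ge1$ bound all constants in Lemma 7. Replace $g_j$ by $g_j/C$, replace $f(y)$ by $f(Cy)/C^3$, and rescale $\bar f$ in the same way. This divides $F$ by $C^3$ and does not change the information in a query.

The instance with $\bar f$ now has margin $\infty$. By Lemma 8, the instance with $f$ has margin $\mu$ provided that
$$C\mu\le10^{-5}\delta^2/\sqrt m. \tag{11}$$

Take
$$
K=\Big\lfloor c_1\min\big\{\epsilon^{-2/7}+m^{-1/4}\epsilon^{-1/2},\ (\mu\sqrt m)^{-1/3}\big\}\Big\rfloor .
$$
For a small absolute constant $c_1$, condition (11) holds and the rescaled bound (10) is at least $4\epsilon$. Next choose $c$ small enough that $K\ge2$ and the inner budget in the theorem is at most $(K-1)m/2$.

By Lemma 9, the expected gap over the random instance is at least $2\epsilon$. Some fixed choice of directions and keys therefore proves (i).

An algorithm that queries $\bar f$ only in $Y_\mu$ receives the same answers as it would from $f$, and the objective is the same. This proves (ii).

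Finally, (8) gives $\|g_j(x)\|=O(1+\sigma\sqrt K)=O(1+\sqrt m\,K^{-5/2})$. This justifies the first claim of Remark 5. ∎

### B. The upper bound

Since $(1-\alpha)^{-1/\alpha}\le4$, we have $S\ge1/\alpha$. Together with (5), this gives
$$
\rho\le\sqrt\alpha,\qquad a\le\frac{12\alpha}\epsilon,\qquad \frac{a\alpha}N\le\kappa,\qquad S=O(\Lambda/\alpha)=O(\Lambda^2/\epsilon). \tag{12}
$$

We use the following inequality of Pinelis [12, Theorem 3.5]. A sum of at most $N$ martingale differences in a Euclidean space, each of norm at most $\beta$, has norm greater than $\beta\sqrt{2N\Lambda}$ with probability at most $2e^{-\Lambda}$.

Call an estimate *accurate* if $a\|v_t-\nabla F(x_t)\|\le\kappa\rho$.

**Lemma 10.** Conditionally on the past, all estimates of an epoch are accurate with probability at least $1-4Ne^{-\Lambda}$. Under Option A, all outer queries lie in $Y$.

*Proof.* Put $b=2\alpha\rho\le1$, $\vartheta=\sqrt{2\Lambda/N}$ and $E_t=y_t-g(x_t)$. Every step satisfies
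$$\|x_{t+1}-x_t\|\le2\alpha\gamma R=b/N.$$

*Option A.* We have $q_t=x\big(\zeta_t+\frac\rho R(w_t-\zeta_t)\big)$, which lies in $X$ because $R\ge\rho$. Hence $y_t\in Y$. All the points $q_t$ and $p_j$ lie within $2b$ of the start of the epoch, so $\|y_{t+1}-y_t\|\le4b/N$.

The conditional mean of $y_{t+1}$ is $(1-\frac1N)y_t+\frac1Ng(q_t)$. Also $x_{t+1}=(1-\frac1N)x_t+\frac1Nq_t$. Expanding $g$ about $x_{t+1}$ cancels the linear terms and gives
$$
\big\|(1-\tfrac1N)g(x_t)+\tfrac1Ng(q_t)-g(x_{t+1})\big\|\le\frac{\|q_t-x_t\|^2}{2N}\le\frac{b^2}{2N}.
$$
Thus $E_{t+1}$ is the sum of $(1-\frac1N)E_t$, a term of norm at most $b^2/(2N)$, and a martingale difference of norm at most $8b/N$. Unrolling this recursion gives
$$\|E_t\|\le b^2/2+8b\vartheta,$$
except with probability $2e^{-\Lambda}$ for each $t$.

*Option B.* Here $\|y_{t+1}-y_t\|\le3b/N$. Each vector
$$g_j(x_{t+1})-g_j(x_t)-\partial g_j(x_0)(x_{t+1}-x_t)$$
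has norm at most $b^2/N$. The increment $E_{t+1}-E_t$ is the $J$th of these vectors minus their mean. So, except with probability $2e^{-\Lambda}$ for each $t$,
$$\|E_t\|\le2b^2\vartheta\le8\alpha^3\vartheta\le\mu,$$
where the last inequality uses (5). On this event, $y_t\in Y_\mu$.

*The gradient.* By (4), the process $v_t-\partial g(x_t)^\top\nabla f(y_t)$ is a martingale. Stop it just before $y_t$ first leaves $Y_\mu$. This is allowed because $y_{t+1}$ is determined before $I$ and $J'$ are drawn. The stopped increments have norm at most
$$2(\|x_{t+1}-x_t\|+\|y_{t+1}-y_t\|)\le10b/N.$$
A union bound now shows that, with probability at least $1-4Ne^{-\Lambda}$, every step of the epoch satisfies
$$
\|v_t-\nabla F(x_t)\|\le10b\vartheta+\|E_t\|\le18b\vartheta+\tfrac12b^2\,\mathbf 1_{\text{Option A}}.
$$
By (5) and (12),
$$18ab\vartheta\le432\,\alpha^2\vartheta\rho/\epsilon\le\kappa\rho/2.$$
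Under Option A, we also have $ab^2/2\le24\,\alpha^{7/2}\rho/\epsilon\le\kappa\rho/2$. ∎

Let $D_s=\|\zeta-z^s\|$, where $\zeta$ is the point accepted in stage $s$.

**Lemma 11.** If all stages are completed, then
$$
A_S(\Phi(x^S)-\Phi^*)+\frac14\sum_{s<S}D_s^2\le\frac52 .
$$

*Proof.* We have $A_{s+1}=A_s+a$ and $A_{s+1}x^{s+1}=A_sx^s+a\zeta$. Convexity of $F$ and $r$ gives
$$
A_{s+1}(\Phi(x^{s+1})-\Phi^*)\le A_s(\Phi(x^s)-\Phi^*)+a\big[\langle\nabla F(x^{s+1}),\zeta-x^*\rangle+r(\zeta)-r(x^*)\big].
$$
The function maximized in (6) is $1$-strongly concave. Its value at $x^*$ is therefore at most $G(\zeta)-\frac12\|x^*-z^{s+1}\|^2$. By the acceptance test, the last term above is at most
$$
\rho^2-\tfrac14D_s^2+\tfrac12\|x^*-z^s\|^2-\tfrac12\|x^*-z^{s+1}\|^2 .
$$
Sum over $s$, and use $S\rho^2=1$ and $\|x^*-z^0\|\le1$. Finally, $\Phi(x^0)-\Phi^*\le1$, because $x^0$ minimizes $r$ and $F$ is $1$-Lipschitz. ∎

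**Lemma 12.** If all estimates are accurate, a trial with radius $R$ uses at most $\Lambda R/\rho$ epochs. Moreover, stage $s$ ends at a radius $R\le24(D_s+\rho)$.

*Proof.* Let $\Psi(z)=A_{s+1}F(x(z))+h(z)$. This function is $1$-strongly convex. Its first summand has gradient $a\nabla F(x(z))$, which is $2a\alpha$-Lipschitz.

Define $G_R$ by (6) with $X_R$ in place of $X$. Put $\omega=\kappa\rho R$ and $\Delta_t=\Psi(\zeta_t)-\min_{X_R}\Psi$.

*Length of a trial.* Convexity and accuracy give
$$\Delta_t\le G_R(\zeta_t)\le\hat G_t+2\omega.$$
Smoothness and (12) give
$$
\Delta_{t+1}\le\Delta_t-\gamma(\hat G_t-2\omega)+4a\alpha\gamma^2R^2\le\Delta_t-\gamma(\hat G_t-6\omega).
$$
While $\hat G_t>14\omega$, the quantity $\hat G_t-6\omega$ is at least both $8\omega$ and $\Delta_t/2$. Hence
$$
\Delta_{t+1}+16\omega\le(1-\gamma/4)(\Delta_t+16\omega). \tag{13}
$$

For $s\ge1$, the definition of $z^s$ gives $r(z^s)-\min_Xr\le1+1/(2\alpha A_s)$. For $s=0$, this difference is zero. In both cases $\Delta_0\le2a+1\le13/\epsilon$.

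Since $\omega\ge\kappa/S$, (12) shows that $e^{\Lambda/4}>1+\Delta_0/(16\omega)$ when $C_0$ is large. If (13) held for $\Lambda/\gamma=\Lambda NR/\rho$ steps, it would make $\Delta_t$ negative. So the trial stops within $\Lambda R/\rho$ epochs, at a point with
$$G_R(\zeta)\le16\omega=\rho R/128.$$

*The final radius.* Let $z^\star$ minimize $\Psi$ on $X$, and put $B=\|z^\star-z^s\|+\rho$. Suppose the stage reaches the radius with $4B\le R<8B$. We show that this trial is accepted.

Let $\bar u$ attain $G_R(\zeta)$. Since $z^\star\in X_R$, strong convexity bounds both $\|\zeta-z^\star\|$ and $\|\zeta-\bar u\|$ by
$$\sqrt{2G_R(\zeta)}\le\sqrt{\rho B/8}\le B/2.$$
Thus $\|\bar u-z^s\|\le2B<R$. The ball constraint is inactive, so $G(\zeta)=G_R(\zeta)$.

With $D=\|\zeta-z^s\|$, we have $B\le D+\rho+B/2$. Therefore
$$
G(\zeta)\le\rho B/16\le\rho(D+\rho)/8\le\rho^2+D^2/4,
$$
and $\zeta$ is accepted. The stage thus ends at some radius $R<8B$.

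Whichever point $\zeta$ is accepted satisfies
$$\tfrac12\|\zeta-z^\star\|^2\le G(\zeta)\le\rho^2+D_s^2/4.$$
This gives $B\le3(D_s+\rho)$, and the claim follows. ∎

**Proof of Theorem 2.** First consider any run with accurate estimates and no cap on the number of epochs. Lemma 11 gives $\sum_sD_s\le\sqrt{10S}$. The radii double within a stage, so Lemma 12 bounds the number of epochs by
$$
\sum_{s<S}48\Lambda(1+D_s/\rho)\le48(1+\sqrt{10})\Lambda S<200\Lambda S .
$$

An aborted run must therefore contain an inaccurate estimate. Otherwise it could be continued with exact gradients, contradicting this count. By Lemma 10, the probability of aborting is at most $800\Lambda SNe^{-\Lambda}$. By (12), this is at most $\epsilon/2$ when $C_0$ is large.

An aborted run has gap at most $1$. Every other run has gap at most $5/(2A_S)\le\epsilon/2$ by Lemma 11, which does not require accuracy. The expected gap is therefore at most $\epsilon$.

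Each epoch and each acceptance test costs $O(N)$ samples, and each trial opens at least one epoch. The total is
$$O(N\Lambda S)=O(N\Lambda^2/\alpha).$$
Substituting (5) gives the stated bound. For $\mu=0$, the algorithm uses Option A, so its outer queries lie in $Y$. ∎
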